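# How Much Fairness Can a Scalable Penalty Certify? Sharp Limits for Log-Concave Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Scalable fairness penalties compare a few averages of the score across protected groups. We determine how much unfairness can remain when such a penalty is exactly zero in the population, assuming that the score has a log-concave density within each group and label. For the Gaussian mutual-information proxy of Nandy et al., the worst-case gap between two groups is exactly $1-2/e\approx0.264$, both in equality of opportunity and in AUC. For the AUC truncated at false positive rate $0.2$, the proxy gives no guarantee at all. If the first $k$ moments are matched, the worst-case gaps are of order $1/\log^2k$. For the best $k$ fixed averages of the standardized score, they are of order $k^{-5/2}$. Both rates have matching upper and lower bounds.

## 1 Introduction

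Comparing ROC curves across groups is a standard way to ask whether a model serves them equally well [8, 17]. The curves coincide when the score is independent of the group given the label, but that condition is expensive to enforce during training. Nandy et al. [15, Section 4] therefore penalize a Gaussian approximation to the conditional mutual information, which needs only a mean and a variance for each group and label. They acknowledge that the approximation may be inaccurate, and report that it nevertheless closes a gap in truncated AUC on census data. We ask what this penalty guarantees, and how much could be gained by using more averages.

Some qualitative answers are known. Second-moment conditions suffice in Gaussian models [18], and hierarchies of moment constraints are asymptotically fair under suitable conditions [1]. On the other hand, common relaxations can be satisfied by unfair classifiers [12]; see also [16] on the limits of criteria that are linear in the distribution. A quantitative answer needs a shape assumption. We use log-concavity, which covers Gaussian, logistic, exponential and uniform scores, as well as every nonconstant linear score of log-concave features.

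In Section 2 we find the exact guarantee of the Gaussian proxy. The main step is a two-moment form of Grünbaum's inequality [7]. The closest earlier work is that of Barlow and Marshall [2], who bound distributions with monotone hazard rate in terms of moments. We use their idea of comparing with piecewise exponential laws.

In Section 3 we turn to higher moments. It is known that matching $k$ moments of a log-concave law forces closeness at a rate that is a negative power of $\log k$ [11]. The rate $1/\log k$ governs polynomial approximation of Lipschitz functions under the double exponential weight [5, 3]. We show that when both laws are log-concave, the worst-case distance is of order $1/\log^2k$, in both the Kolmogorov and the total variation metric.

In Section 4 we allow arbitrary averages and find the optimal rate $k^{-5/2}$. The upper bound combines an entropy estimate of Kim and Samworth [10] with the random-subspace method from the theory of widths [9, 14]. Random averages are also used to sketch distributions in [6]. To our knowledge, the constant and the two sharp rates are new. All proofs are in the Appendix.

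## 2 The Gaussian proxy penalty

**Notation.** There are two groups $g\in\{1,2\}$ and two labels $y\in\{0,1\}$, and all four combinations have positive probability. In group $g$, the score has CDF $F_g$ among negatives and $G_g$ among positives. We call these four laws an *instance*, and write $\mathrm{ROC}_g(t)=1-G_g(F_g^{-1}(1-t))$. The Kolmogorov distance is $d_K(F,G)=\sup_x|F(x)-G(x)|$. The letters $c,C$ denote positive absolute constants that may change from line to line.

**Definition 1 (Fairness gaps).** The equality of opportunity gap is $\Delta_{EO}=d_K(G_1,G_2)$. For a bounded weight $w\ge0$, the weighted AUC gap is
$$\Delta_w=\Big|\int_0^1w(t)\,[\mathrm{ROC}_1(t)-\mathrm{ROC}_2(t)]\,dt\Big|.$$
We write $\Delta_{AUC}$ when $w=1$. The weight $w=1_{[t\le\alpha]}$ gives the truncated AUC.

Let $\sigma_y^2$ be the variance of the score given label $y$, and $\sigma_{gy}^2$ its variance given group and label. Let $p_{gy}$ be the probability of group $g$ given label $y$. The population version of the penalty in [15] is
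$$\mathcal R=\sum_yP(Y=y)\Big(\log\sigma_y^2-\sum_gp_{gy}\log\sigma_{gy}^2\Big).$$

**Lemma 1.** $\mathcal R=0$ if and only if, for each label, the two groups have the same score mean and variance.

This condition alone guarantees nothing. A variable $X$ with mean 0 and variance 1 can be negative with probability arbitrarily close to 1, and then $X$ and $-X$ are at Kolmogorov distance close to 1. We exclude such examples as follows.

**Assumption 1.** Each of $F_1,F_2,G_1,G_2$ has a log-concave density.

### 2.1 What a vanishing penalty certifies

Call a law *standard* if it has mean 0 and variance 1.

**Definition 2 (Matching).** Let $\varphi=(\varphi_1,\dots,\varphi_k)$ be real functions that are integrable against every standard log-concave density. Two laws are *$\varphi$-matched* if they have the same mean $\mu$, the same variance $\sigma^2$, and the same values of $E\varphi_j((S-\mu)/\sigma)$ for all $j$. An instance *passes* $\varphi$ if $F_1,F_2$ are $\varphi$-matched and so are $G_1,G_2$. We let $D(\varphi)$ be the supremum of $d_K$ over $\varphi$-matched pairs of log-concave laws.

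By Lemma 1, the Gaussian proxy corresponds to the empty list. The number $D(\varphi)$ controls all the gaps in Definition 1.

**Lemma 2.** Over instances that satisfy Assumption 1 and pass $\varphi$,
$$\sup\Delta_{EO}=D(\varphi),\qquad \Big(\int_0^1w\Big)D(\varphi)\ \le\ \sup\Delta_w\ \le\ 2\|w\|_\infty D(\varphi).$$

The lower bound on $\Delta_w$ uses a negative class with small variance. The statement about $\Delta_{EO}$ does not need this.

**Proposition 1 (A two-moment Grünbaum inequality).** If $X$ has a log-concave density with mean $\mu$ and variance $\sigma^2$, then
$$P(X\le\mu+t\sigma)\ \ge\ \frac{1+t}{e}\qquad\text{for }-1\le t\le1.$$

The case $t=0$ is Grünbaum's inequality. Applied to $X$ and $-X$, the proposition confines every standard log-concave CDF to a band of height $1-2/e$.

**Theorem 1.** Under Assumption 1, $\mathcal R=0$ implies
$$\Delta_{EO}\le1-\frac2e\qquad\text{and}\qquad\Delta_{AUC}\le1-\frac2e.$$
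The first bound is attained, and the second is approached arbitrarily closely.

### 2.2 Truncated AUC and penalized logistic regression

The cutoff $\alpha=0.2$ is suggested in [15]. At this cutoff the largest conceivable gap occurs.

**Example 1.** Let $E$ be a unit exponential variable. The negatives have the law of $1-E$ in group 1 and are uniform on $[-\sqrt3,\sqrt3]$ in group 2. The positives are uniform on $[1,1.03]$ in both groups. Assumption 1 holds and $\mathcal R=0$.

In group 1, every positive outscores every negative. In group 2, a fraction $(\sqrt3-1.03)/(2\sqrt3)>0.2$ of the negatives outscore every positive. The truncated AUCs at $\alpha=0.2$ are therefore $0.2$ and $0$.

Training can select this score even when the model class contains a fair one.

**Corollary 1.** There is a distribution of two features, log-concave within each group and label, with the following properties.

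1. For every $\lambda\ge0$, the linear score that minimizes the population logistic loss plus $\lambda\mathcal R$ has truncated AUCs $0.2$ and $0$ at $\alpha=0.2$.
2. Another linear score has distinct class means and is exactly independent of the group given the label.

Here $\mathcal R$ is applied to the linear score, and is taken to be 0 for constant scores.

## 3 Penalties based on higher moments

A natural repair is to compare skewness, kurtosis and further moments. This keeps the penalty a smooth function of averages, but it helps very slowly.

**Theorem 2.** Let $k\ge2$.

1. Any two log-concave densities on $\mathbb R$ with the same first $k$ moments are within total variation distance $C/\log^2k$.
2. There are two log-concave densities with the same first $k$ moments whose Kolmogorov distance is at least $c/\log^2k$.

By Lemma 2, under Assumption 1 the number of moments needed to certify $\Delta_{EO}\le\epsilon$ or $\Delta_{AUC}\le\epsilon$ is $\exp(\Theta(\epsilon^{-1/2}))$ as $\epsilon\to0$.

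**Where the rate comes from.** With exponential tails, $k$ moments determine the characteristic function up to frequencies of order $L=\log k$. They therefore miss changes on the scale $1/L$. Near the peak of a double exponential density, log-concavity leaves room for a change of height $1/L$ on that scale, which moves mass $1/L^2$. A steeper density leaves more room. The upper bound shows that steepness also forces a lighter tail on both laws, so that the moments determine proportionally more frequencies.

## 4 The best penalty with $k$ averages

A better choice of averages gives an exponential improvement, and we can identify its limit.

**Theorem 3.** Let $k\ge2$.

1. Every list $\varphi$ of $k$ functions as in Definition 2 has $D(\varphi)\ge ck^{-5/2}$.
2. Some list of $k$ bounded smooth functions has $D(\varphi)\le Ck^{-5/2}$.

Under Assumption 1, therefore, $\Theta(\epsilon^{-2/5})$ fixed averages are necessary and sufficient to certify $\Delta_{EO}\le\epsilon$ or $\Delta_{AUC}\le\epsilon$.

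The lower bound does not depend on how a penalty combines the averages, because the unfair instance has the same averages as an exactly fair one. Its two unequal laws are standard, so it also covers averages of the raw score. It does not cover functions chosen after inspecting the score distribution beyond its mean and variance.

## 5 Conclusion

For log-concave scores, we have determined the worst-case unfairness left by three kinds of vanishing penalty: 1) exactly $1-2/e$ for the Gaussian proxy; 2) order $1/\log^2k$ for $k$ moments; and 3) order $k^{-5/2}$ for the best $k$ fixed averages. These are population statements. The optimal averages come from a random construction, and we have not studied their sampling error or the resulting optimization problem.

## Broader impact

A penalty of zero may be read as evidence that a model is fair. Our examples show that this reading can be wrong even with unlimited data and unimodal, light-tailed scores. They are worst cases and do not contradict the empirical gains in [15]. They support auditing the group ROC curves directly after training, for instance with the confidence intervals developed in that paper.

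## References

[1] A. Aswani and M. Olfat. Optimization hierarchy for fair statistical decision problems. *Ann. Statist.*, 50, 2022.

[2] R. E. Barlow and A. W. Marshall. Bounds for distributions with monotone hazard rate, I and II. *Ann. Math. Statist.*, 35, 1964.

[3] P. Bizeul and B. Klartag. Polynomial approximation in $L^2$ of the double exponential via complex analysis. arXiv preprint, 2025.

[4] S. Bobkov. Extremal properties of half-spaces for log-concave distributions. *Ann. Probab.*, 24, 1996.

[5] G. Freud, A. Giroux, and Q. I. Rahman. Sur l'approximation polynomiale avec poids $\exp(-|x|)$. *Canad. J. Math.*, 30, 1978.

[6] R. Gribonval, G. Blanchard, N. Keriven, and Y. Traonmilin. Compressive statistical learning with random feature moments. *Math. Stat. Learn.*, 3, 2021.

[7] B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.*, 10, 1960.

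[8] M. Hardt, E. Price, and N. Srebro. Equality of opportunity in supervised learning. In *NeurIPS*, 2016.

[9] B. S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Math. USSR Izv.*, 11, 1977.

[10] A. K. H. Kim and R. J. Samworth. Global rates of convergence in log-concave density estimation. *Ann. Statist.*, 44, 2016.

[11] A. Klivans and R. Meka. Moment-matching polynomials. arXiv:1301.0820, 2013.

[12] M. Lohaus, M. Perrot, and U. von Luxburg. Too relaxed to be fair. In *ICML*, 2020.

[13] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms*, 30, 2007.

[14] S. Mendelson, A. Pajor, and N. Tomczak-Jaegermann. Reconstruction and subgaussian operators in asymptotic geometric analysis. *Geom. Funct. Anal.*, 17, 2007.

[15] P. Nandy, A. Sepehri, K. Basu, H. Logan, D. Agarwal, and N. El Karoui. Scalable assessment and mitigation strategies for fairness in rankings. arXiv:2006.11350v1, 2020.

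[16] D. M. Smola and A. Smola. The Pokémon theorem: fairness criteria can't catch 'em all. arXiv:2605.09221, 2026.

[17] R. Vogel, A. Bellet, and S. Clémençon. Learning fair scoring functions: bipartite ranking under ROC-based fairness constraints. In *AISTATS*, 2021.

[18] B. Woodworth, S. Gunasekar, M. I. Ohannessian, and N. Srebro. Learning non-discriminatory predictors. In *COLT*, 2017.

## A Appendix

### A.1 Known facts about log-concave laws

**(F1)** Convolutions of log-concave densities are log-concave, and so is the CDF of a log-concave density [13, Section 5].

**(F2)** A standard log-concave variable $X$ with density $f$ satisfies $f\le1$ and $P(|X|>r)\le e^{1-r}$ [13, Section 5].

**(F3)** There are absolute constants $A_0,a_0>0$ such that every standard log-concave density satisfies $f(x)\le A_0e^{-a_0|x|}$. For every $\epsilon>0$, this class has a Hellinger $\epsilon$-net of size at most $\exp(C\epsilon^{-1/2})$ [10].

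**(F4)** If $f$ is log-concave with quantile function $Q$, then $I=f\circ Q=1/Q'$ is positive and concave on $(0,1)$ [4]. Hence $I(v)/v$ is nonincreasing and $I(v)/(1-v)$ is nondecreasing.

### A.2 Proofs of Section 2

**Proof of Lemma 1.** For each label,
$$\sigma_y^2\ \ge\ \sum_gp_{gy}\sigma_{gy}^2\ \ge\ \prod_g(\sigma_{gy}^2)^{p_{gy}}.$$
The first inequality is an equality exactly when the group means agree, and the second exactly when the group variances agree. ∎

**Proof of Lemma 2.** The statement about $\Delta_{EO}$ is immediate. Replacing $G_1$ by $G_2$ changes the ROC curve by at most $d_K(G_1,G_2)$ at every point. The ROC curve of a pair $(F,G_2)$ is the CDF of $1-F(S)$ with $S\sim G_2$. Replacing $F_1$ by $F_2$ therefore changes it in $L^1$ by at most $E|F_1(S)-F_2(S)|\le d_K(F_1,F_2)$. This gives the upper bound.

For the lower bound, take any matched $G_1,G_2$ and let $F_1=F_2=N(x,\delta^2)$. As $\delta\to0$, $\mathrm{ROC}_g(t)\to1-G_g(x)$ for every $t\in(0,1)$. Thus $\Delta_w\to|G_1(x)-G_2(x)|\int w$. ∎

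**Proof of Proposition 1.** The case $t=-1$ is trivial. Otherwise put $u=(1+t)/e\in(0,1)$. We must show that $Q(u)-\mu\le t\sigma$. After an increasing affine change of $X$, we may assume that $Q(u)=\log u$ and $I(u)=u$. By (F4), $Q'(v)\le1/v$ for $v<u$ and $Q'(v)\ge1/v$ for $v>u$. Hence
$$Q(v)\ge\log v\ \text{ on }(0,1),\qquad\text{and so }\mu\ge-1.\tag{1}$$

*Case $0\le t\le1$.* We may assume $\mu<\log u$, so that $a=1+\mu\in[0,1)$. The goal becomes $\log(1+t)\le a+t\sigma$.

Suppose $a>0$ and let $\tilde Q(v)=\max(\log v,\log a)$. Under the uniform law on $(0,1)$, this function has mean $a-1=\mu$ and variance $1-a^2+2a\log a$. By (1), $|\tilde Q-\log a|\le|Q-\log a|$ pointwise. Since the means agree,
$$\sigma^2\ge1-a^2+2a\log a.\tag{2}$$
If $a=0$, then (1) forces $Q(v)=\log v$, and (2) holds with $\sigma=1$.

Put $b=\sqrt a$. We claim that $\sigma\ge1-1.1b$. Only $0<b\le1/1.1$ needs checking. The right side of (2) minus $(1-1.1b)^2$ equals $b\kappa(b)$, where
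$$\kappa(b)=2.2-1.21b-b^3+4b\log b.$$
The derivative $\kappa'(b)=2.79-3b^2+4\log b$ is largest at $b^2=2/3$, where it equals $0.79-2\log(3/2)<0$. Also $\kappa(1/1.1)\ge0$, because the right side of (2) is a variance. This proves the claim. Consequently
$$a+t\sigma\ \ge\ t+b^2-1.1bt\ \ge\ t-0.3025\,t^2\ \ge\ \log(1+t).$$
The last step uses $t-\log(1+t)=t^2\int_0^1\frac{x\,dx}{1+tx}\ge(1-\log2)t^2$ and $1-\log2>0.3025$.

*Case $-1<t<0$.* For $p\in[u,1]$, put $\varepsilon=(1-p)/p$ and
$$Q_p(v)=\log v\quad(v\le p),\qquad Q_p(v)=\log p-\varepsilon\log\frac{1-v}{1-p}\quad(v>p).$$
This is the quantile function of $\log p-E_1+\varepsilon E_2$, where $E_1,E_2$ are independent unit exponentials. Its mean and standard deviation are
$$\mu_p=\varepsilon-1-\log(1+\varepsilon),\qquad\sigma_p=\sqrt{1+\varepsilon^2}.$$
We claim that some $p$ has $\mu_p\le\mu$ and $\sigma_p\ge\sigma$.

If $\mu_u\le\mu$, take $p=u$. The function $1/Q_u'$ is piecewise linear through $(0,0)$, $(u,u)$ and $(1,0)$, so it lies below the concave function $I$. All increments of $Q_u$ thus dominate those of $Q$, which gives $\sigma_u\ge\sigma$.

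Otherwise, since $\mu_1=-1\le\mu$, we can choose $p$ with $\mu_p=\mu$. By (1), $Q_p-Q\le0$ for $v\le p$. For $v>p$,
$$(1-v)(Q_p-Q)'(v)=\varepsilon-(1-v)/I(v),$$
which is nondecreasing by (F4). So $Q_p-Q$ changes sign at most once, from negative to positive. It has integral zero and $Q_p+Q$ is increasing, so $\int(Q_p-Q)(Q_p+Q)\ge0$. This proves the claim.

The function $x-\log x$ increases on $[1,\infty)$, and $1+\varepsilon\ge\sigma_p\ge1$. Using also $\log x\le x-1$, we obtain
$$\begin{aligned}\mu-Q(u)&\ge\varepsilon-\log(1+\varepsilon)-\log(1+t)\\&\ge\sigma_p-1-\log\big(\sigma_p(1+t)\big)\ \ge\ -t\sigma_p\ \ge\ -t\sigma.\qquad∎\end{aligned}$$

**Proof of Theorem 1.** Let $F$ be a standard log-concave CDF. Proposition 1, applied to the variable and to its negative, gives
$$\frac{1+t}e\le F(t)\le1-\frac{1-t}e\qquad(|t|\le1).$$
This interval has length $1-2/e$. By monotonicity, $F(t)\ge2/e$ for $t>1$ and $F(t)\le1-2/e$ for $t<-1$. So any two log-concave laws with equal means and variances are within Kolmogorov distance $1-2/e$. This bounds $\Delta_{EO}$.

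The AUC of group $g$ is $P(S_g^+-S_g^->0)$, where $S_g^+\sim G_g$ and $S_g^-\sim F_g$ are independent. These differences are log-concave by (F1), and their means and variances agree across groups. The same bound therefore applies to $\Delta_{AUC}$.

For sharpness, let $G_1,G_2$ be the laws of $E-1$ and $1-E$. Then $G_1(0)-G_2(0)=1-2/e$, and Lemma 2 transfers this to the AUC. ∎

**Proof of Corollary 1.** Let group and label be independent fair coins. Given label $y$, let $U_1,U_2$ be independent, with $U_g$ following the law of Example 1 for group $g$ and label $y$. Let $\mu_y$ be their common mean. The features $(X_1,X_2)$ are $(U_1,U_2-\mu_y)$ in group 1 and $(U_2,U_1-\mu_y)$ in group 2.

The score $X_1+X_2=U_1+U_2-\mu_y$ proves part 2. For part 1, the conditional means and covariance matrices agree across groups, so $\mathcal R=0$ for every score $\theta_0+\theta_1X_1+\theta_2X_2$. It remains to minimize the logistic loss.

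Since $E[X_2\mid X_1,Y]=0$ and $X_2$ is conditionally nondegenerate, Jensen's inequality forces $\theta_2=0$. A minimizer exists, because negatives occur on both sides of the positives in the coordinate $X_1$. The loss, minimized over $\theta_0$, is convex in $\theta_1$ and has derivative $-(\mu_1-\mu_0)/4<0$ at 0. Hence $\theta_1>0$, and the ROC curves are those of Example 1. ∎

### A.3 A perturbation lemma

Both lower bounds use the following observation.

**Lemma 3.** Let $f=e^{-V}$ be a density, with $V,h\in C^2(\mathbb R)$ and $\int h=0$. Put $\rho=h/f$. If $|\rho|\le K$ and $|\rho''|\le KV''$, then $f\pm h/(2K)$ are log-concave densities.

**Proof.** We have $1\pm\rho/(2K)\ge1/2$, so $\big(\log(1\pm\rho/(2K))\big)''\le|\rho''|/K\le V''$. ∎

We will check the hypothesis with the identity
$$\rho''=\big(h''+2V'h'+(V'^2+V'')h\big)/f.\tag{3}$$

### A.4 Proof of Theorem 2

It suffices to treat $k$ larger than an absolute constant. For smaller $k$, part 1 is trivial after adjusting $C$, and part 2 follows by matching more moments.

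**Proof of part 1.** After a common affine change, let $X_1,X_2$ be standard, with densities $f_1,f_2$. Put $L=\log k$. Let $s^*$ be the supremum of $|(\log f_g)'|$ over $(-L,L)$ and $g=1,2$, using right derivatives. Set $s^*=\infty$ if either density vanishes somewhere in that interval. Put
$$s=\min(\max(s^*,1),L).$$

*Step 1: after possibly reflecting both variables,*
$$Ee^{uX_g}\le e^{L^2}\qquad\text{for }-s/130\le u\le1/130\text{ and }g=1,2.\tag{4}$$

If $s\le2$, this follows from (F2). Suppose $s>2$. After relabeling and reflecting, there is $x_0\in(-L,L)$ such that either $f_1$ vanishes to the left of $x_0$, or $(\log f_1)'(x_0)>s/2$. In both cases, log-concavity and $f_1\le1$ give
$$P(X_1<-L-y)\le e^{-sy/2}\qquad(y\ge0).\tag{5}$$

We transfer this light tail to $X_2$ through the moments. Let $n=\lceil s^2L\rceil$ and $R=32n$. Put $p(x)=T_n(1-2(x+L)/R)$, where $T_n$ is the Chebyshev polynomial. There are three ranges.

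* If $0\le x+L\le R$, then $p(x)^2\le1$.
* If $x+L>R$, then $p(x)^2\le(4(x+L)/R)^{2n}\le e^{(x+L)/4}$.
* If $x+L=-y<0$, then $p(x)=\cosh\big(2n\operatorname{arsinh}\sqrt{y/R}\big)$, so $p(x)^2\le e^{\sqrt{ny/2}}\le e^{sy/4+n/(2s)}$.

By (F2) and (5),
$$Ep(X_1)^2\le1+Ce^{L/4}+2e^{n/(2s)}\le e^{sL}.$$
Since $2n\le2L^3+2\le k$, we have $Ep(X_2)^2=Ep(X_1)^2$.

Now $64L\le R$, and $\operatorname{arsinh}v\ge v/\sqrt2$ on $[0,1]$. Hence $p(x)^2\ge\frac14e^{4sL}$ for $x\le-65L$. Markov's inequality gives $P(X_g\le-65L)\le e^{-2sL}$ for both $g$. The CDF of $X_g$ is log-concave and is at least $1/e$ at 0, so
$$P(X_g\le-y)\le e^{-sy/65}\qquad(y\ge65L).$$
Thus $Ee^{-sX_g/130}\le e^{sL/2}+1\le e^{L^2}$. The endpoint $u=1/130$ is covered by (F2), and convexity in $u$ gives (4).

*Step 2: the characteristic functions nearly agree up to frequency $\omega=sL/1000$.*

Let $\psi(z)=Ee^{izX_1}-Ee^{izX_2}$. By (4), $\psi$ is analytic and bounded by $2e^{L^2}$ on the strip $-1/130<\operatorname{Im}z<s/130$. It has a zero of order at least $k$ at 0.

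Put $\vartheta=\pi/(s+1)$. The map $z\mapsto e^{\vartheta(130z+i)}$ sends the strip conformally onto the upper half-plane. It sends a real $\xi$ to $e^{v+i\vartheta}$, where $v=130\vartheta\xi$. The Schwarz lemma gives
$$|\psi(\xi)|\le2e^{L^2}\left|\frac{e^{v+i\vartheta}-e^{i\vartheta}}{e^{v+i\vartheta}-e^{-i\vartheta}}\right|^k=2e^{L^2}\Big(1-\frac{2\sin^2\vartheta}{\cosh v-\cos2\vartheta}\Big)^{k/2}.$$
We have $\sin\vartheta\ge1/s\ge1/L$. For $|\xi|\le\omega$ we have $|v|\le L/2$, so the last denominator is at most $2\sqrt k$. Therefore
$$|\psi(\xi)|\le2\exp\big(L^2-\sqrt k/(2L^2)\big)\le1/k\qquad(|\xi|\le\omega).\tag{6}$$

*Step 3: smoothing.*

Let $J$ be the probability density proportional to $(\sin(x/4)/x)^4$. It is even, has finite variance, and has Fourier transform supported in $[-1,1]$. Put $J_\omega(x)=\omega J(\omega x)$. By (6), $\|J_\omega*(f_1-f_2)\|_\infty\le\omega/k$. We use this on $[-2L,2L]$, and use (F2) and Chebyshev's inequality outside. This yields
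$$\|J_\omega*(f_1-f_2)\|_1\le\frac{4L\omega}k+2e^{1-L}+\frac C{(\omega L)^2}\le\frac C{L^2}.$$

It remains to bound $\|f-J_\omega*f\|_1$ for $f=f_1,f_2$. Write $\delta_t^2f(x)=f(x+t)-2f(x)+f(x-t)$. Since $J$ is even,
$$\|f-J_\omega*f\|_1\le\tfrac12\int J_\omega(t)\,\|\delta_t^2f\|_1\,dt.\tag{7}$$
The density $f$ is unimodal and at most 1, so its total variation is at most 2. Hence $\|\delta_t^2f\|_1\le4|t|$. If $s=L$, this bounds (7) by $C/\omega\le C/L^2$.

If $s<L$, then $(\log f)'$ is monotone and bounded by $s$ in absolute value on $(-L,L)$. So $f'=f\cdot(\log f)'$ has total variation at most $4s$ there. For $|t|\le1$, splitting the integral at $|x|=L-1$ gives
$$\|\delta_t^2f\|_1\le4st^2+4e^{3-L}.$$
For $|t|>1$ the same bound holds, since the left side is at most 4. Thus (7) is at most $Cs/\omega^2+C/k\le C/L^2$. The triangle inequality completes the proof. ∎

**Proof of part 2.** Let $N\in\{k,k+1\}$ be even, and now put $L=\log N$. We construct a function that has vanishing moments, is concentrated on the scale $1/L$, and decays exponentially.

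*Step 1: a filter with a zero of high order.* Let $B(z)=\tanh(z/2)^N$. For $z=\xi+iy$ with $|y|\le1$,
$$|\tanh(z/2)|^2=\frac{\cosh\xi-\cos y}{\cosh\xi+\cos y}\le1-\tfrac12e^{-|\xi|},\qquad|1-\tanh(z/2)|=\frac2{|e^z+1|}\le2e^{-\xi}.$$
Since $B$ is even, on this strip we have
$$|B(z)|\le\exp\big(-Ne^{-|\xi|}/4\big),\qquad|B(z)-1|\le2Ne^{-|\xi|}.\tag{8}$$

*Step 2: averaging over dilations.* Fix a smooth, nonnegative, nonzero function $\eta$ with compact support in $(1,2)$. Put
$$\Phi(z)=\int_1^2B(z/r)\,\eta'(r)\,dr.$$
This function is analytic on a neighborhood of the strip, is even and real on $\mathbb R$, and vanishes to order at least $N$ at 0.

We have $z\partial_zB(z/r)=-r\partial_rB(z/r)$. Integration by parts therefore gives
$$(z\partial_z)^l\Phi(z)=\int_1^2B(z/r)\,\nu_l(r)\,dr,\qquad\nu_0=\eta',\quad\nu_{l+1}=(r\nu_l)'.$$
Every $\nu_l$ has integral zero. By (8), for $l=0,1,2$ we have $|z^l\Phi^{(l)}(z)|\le CM(\xi)$ on the strip, where
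$$M(\xi)=\begin{cases}e^{-\sqrt N/4},&|\xi|\le L/2,\\ \min(1,e^{L-|\xi|/2}),&|\xi|>L/2.\end{cases}$$
Direct integration gives
$$\int|\xi\pm i|^m\,M(\xi)\,d\xi\le CL^{m+1}\qquad(-2\le m\le3).\tag{9}$$

*Step 3: the perturbation.* Define the real function
$$H(x)=\frac1{2\pi L}\int\Phi(\xi)e^{ix\xi}\,d\xi.$$
Differentiate $j\le3$ times and shift the contour to $\operatorname{Im}z=\operatorname{sign}x$. By (9), $|H^{(j)}(x)|\le CL^je^{-|x|}$. On that contour, $|(z^j\Phi)''|\le C|z|^{j-2}M(\xi)$. Two integrations by parts thus also give the bound $CL^{j-2}x^{-2}e^{-|x|}$. Together,
$$|H^{(j)}(x)|\le\frac{CL^je^{-|x|}}{1+L^2x^2}\qquad(0\le j\le3).\tag{10}$$
The zero of $\Phi$ gives $\int x^jH=0$ for $j<N$. Hence $\int x^jH'=0$ for $j\le N$.

By (8), as $N\to\infty$, $B(Lv)\to0$ for $0<v<1$ and $B(Lv)\to1$ for $v>1$. So $\Phi(Lv)\to\eta(v)$ for $v>0$. Since $|\Phi(Lv)|\le C\min(1,e^{1-v/2})$, dominated convergence gives
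$$H(0)=\frac1\pi\int_0^\infty\Phi(Lv)\,dv\ \longrightarrow\ \frac1\pi\int\eta>0.$$

*Step 4: the two densities.* Let $f=e^{-V}$ be the density with $V'(x)=\frac2\pi\arctan(Lx)$. Then $|V'|\le1$ everywhere and $|V'(x)|\ge1/2$ for $|x|\ge1$. It follows that $f(x)\ge ce^{-|x|}$. Also
$$V''(x)=\frac2\pi\,\frac L{1+L^2x^2}.$$
Take $h=H'/L^2$. By (3) and (10), Lemma 3 applies with an absolute constant $K$. The densities $f\pm h/(2K)$ are log-concave and share their first $k$ moments. Their CDFs differ at 0 by $H(0)/(KL^2)\ge c/\log^2k$. ∎

### A.5 Proof of Theorem 3

**Proof of part 1.** Put $n=2(k+2)$. Fix a smooth function $\chi$ with compact support in $(0,1)$ and $\chi(1/2)=1$. For $v\in\mathbb R^n$, let
$$H_v(x)=n^{-5/2}\sum_{j=0}^{n-1}v_j\,\chi(nx-j).$$
We require $H_v'$ to be orthogonal to $x,x^2,\varphi_1,\dots,\varphi_k$. The admissible vectors $v$ form a subspace of dimension at least $n/2$. The orthogonal projection onto it has trace at least $n/2$, so some diagonal entry, say the $j_0$th, is at least $1/2$. Let $v$ be the corresponding column. Then
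$$v_{j_0}\ge\tfrac12,\qquad\|v\|_2\le1,\qquad\|v\|_1\le\sqrt n.$$
The function $h=H_v'$ is supported in $[0,1]$ and has integral zero. It satisfies
$$|h|+|h'|\le C,\qquad\int|h''|\le Cn^{-1/2}\|v\|_1\le C.$$

We next build a standard density with enough curvature to absorb $h$. For $\delta>0$, put
$$V_0(x)=\delta\int(|x-y|-|y|)\,|h''(y)|\,dy.$$
Then $V_0(0)=0$, $|V_0'|\le C\delta$ and $V_0''=2\delta|h''|$. Consider
$$\Psi(a,b)=b+\log\int e^{-V_0(x)-ax-bx^2}dx$$
on the closed disc of radius $1/4$ about $(0,1/2)$. When $V_0=0$, its unique minimizer is the center. As $\delta\to0$, $\Psi$ converges to that case uniformly on the disc and uniformly in $h$. So for a small absolute $\delta$, it has an interior minimizer $(a,b)$.

The vanishing of the gradient says that the density $f=e^{-V}\propto e^{-V_0-ax-bx^2}$ is standard. On $[0,1]$, both $V$ and $V'$ are bounded by absolute constants. Everywhere, $V''\ge2\delta|h''|+1/2$. By (3), Lemma 3 applies with an absolute constant $K$.

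The densities $f\pm h/(2K)$ are thus standard, log-concave and $\varphi$-matched. At $x=(j_0+1/2)/n$, their CDFs differ by at least $n^{-5/2}/(2K)$. ∎

**Proof of part 2.** Let $\Lambda(x)=1/(1+e^{-a_0x})$, with $a_0$ from (F3). Let $\mathcal Q$ be the set of densities of $\Lambda(X)$, where $X$ is standard and log-concave. These densities are bounded by $4A_0/a_0$, so their $L^2[0,1]$ distances are at most $C$ times their Hellinger distances. The map $\Lambda$ preserves Hellinger and Kolmogorov distances. By (F3), $\mathcal Q$ has $\epsilon$-nets in $L^2$ of size at most $\exp(C\epsilon^{-1/2})$.

Put $m=\lfloor k/2\rfloor$ and $\delta=K/m^2$, where $K$ is a large absolute constant. For each $l\ge0$ there is then a $2^{-l}\delta$-net $\mathcal N_l\subset\mathcal Q$ with
$$\log|\mathcal N_l|\le2^{l/2}m/100.$$

*Step 1: $m$ averages determine the density to within $C/m^2$.* Let $e_0=1$ and $e_j(u)=\sqrt2\cos(\pi ju)$ for $j\ge1$. Since $\mathcal Q$ is totally bounded, the projection $\Pi$ onto finitely many of the $e_j$ can be chosen to move each element of $\mathcal Q$ by at most $\delta$. Let $\Gamma:L^2\to\mathbb R^m$ be $\Pi$ followed by a matrix of independent $N(0,1/m)$ entries. For a fixed $v$, the chi-square tail bounds give
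$$P\big(\|\Gamma v\|<\tfrac12\|\Pi v\|\big)\le e^{-0.3m},\qquad P\big(\|\Gamma v\|>(1+t)\|v\|\big)\le e^{-mt^2/2}.$$
Apply the first bound to $\mathcal N_0-\mathcal N_0$. Apply the second, with $t=3\cdot2^{l/4}$, to $\mathcal N_l-\mathcal N_{l-1}$ for each $l\ge1$. The total failure probability is at most
$$e^{-0.28m}+\sum_{l\ge1}e^{-4\cdot2^{l/2}m}<1.$$
Fix a $\Gamma$ for which no failure occurs.

For $q\in\mathcal Q$, let $q_l$ be a nearest point of $\mathcal N_l$. Then $\|q_l-q_{l-1}\|\le3\cdot2^{-l}\delta$, and so
$$\|\Gamma(q-q_0)\|\le\sum_{l\ge1}4\cdot2^{l/4}\cdot3\cdot2^{-l}\delta\le C\delta.$$
Suppose that $q,\tilde q\in\mathcal Q$ and $\Gamma q=\Gamma\tilde q$. Then $\|\Pi(q_0-\tilde q_0)\|\le2\|\Gamma(q_0-\tilde q_0)\|\le C\delta$. Hence $\|q-\tilde q\|\le C/m^2$.

*Step 2: $m$ more averages gain a factor $m^{-1/2}$.* Each coordinate of $\Gamma q$ is the expectation of a trigonometric polynomial in $\Lambda(X)$. Let $\varphi$ consist of these $m$ functions of $X$ together with $e_1\circ\Lambda,\dots,e_m\circ\Lambda$. If $k$ is odd, add the zero function. All of them are bounded and smooth.

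Take two $\varphi$-matched log-concave laws, standardize them, and let $q,\tilde q$ be the corresponding elements of $\mathcal Q$. Then $\Gamma q=\Gamma\tilde q$, and $q-\tilde q$ is orthogonal to $e_0,\dots,e_m$. By the Cauchy–Schwarz inequality and Step 1, for every $u\in[0,1]$,
$$\Big|\int_0^u(q-\tilde q)\Big|\le\sum_{j>m}\frac{\sqrt2\,|\langle q-\tilde q,e_j\rangle|}{\pi j}\le\frac{\|q-\tilde q\|}{\sqrt m}\le Ck^{-5/2}.\qquad∎$$
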